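# A counting complexity perspective on end-to-end and full-field Fourier Neural Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameter-to-observable map can be emulated end to end, or through the solution field that determines the observable. Huang, Nelsen, and Trautner introduced Fourier Neural Mappings (FNMs) for both tasks. In a linear model with a smooth observable, their sample complexity bounds favor the full field. This paper asks which route needs fewer *parameters* and reaches the opposite conclusion. We show that vector-to-vector FNMs of polynomial size have exactly the power of polynomial-size circuits with a $\#\mathsf P$ oracle, and that function-to-vector FNMs can recover a network description of their input. As a result, both architectures approximate the effective tensor of elliptic homogenization with size polylogarithmic in the inverse accuracy, for all microstructures described by small ReLU networks. The two full-field architectures, and fully connected networks, are equally efficient if and only if $\#\mathsf P\subseteq\mathsf{FP/poly}$. On Lipschitz laminates, an exponential gap between the end-to-end and full-field architectures holds unconditionally.

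## 1. Introduction

Many surrogate models for partial differential equations (PDEs) are built to predict only a few numbers. The underlying parameter-to-observable (PtO) map factors through function spaces: a parameter vector determines a coefficient field, the coefficient determines a solution field, and the solution determines the observable. The Fourier Neural Mappings (FNMs) of Huang, Nelsen, and Trautner [10] can enter and leave this chain at different points. The vector-to-vector (V2V) and function-to-vector (F2V) models are *end-to-end*. The vector-to-function (V2F) and function-to-function (F2F) models are *full-field*. The last of these is the Fourier Neural Operator (FNO) [19].

The comparison in [10] concerns data. For elliptic homogenization, the F2F model is the most accurate there, and the V2V model performs like a fully connected network. The authors close by asking whether the latent function space of the V2V model can be of any benefit.

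The four models are assembled from the same hidden layers, so one might expect them to need comparable numbers of parameters. We ask whether they do. *Can an FNM represent an observable far more cheaply than it can represent the field from which that observable is computed?*

It can, and the reason is the role of the latent variable. A full-field model must use this variable as the spatial coordinate of its output. An end-to-end model integrates it out, so its binary digits are free to index a sum with exponentially many terms. Table 1 shows the consequences for homogenization.

| Model | Input | Output | Size $\mathrm{poly}(V,\kappa,\log\frac1\varepsilon)$ suffices |
|---|---|---|---|
| V2V | parameter | effective tensor | always |
| F2V | coefficient | effective tensor | always |
| V2F | parameter | corrector | iff $\#\mathsf P\subseteq\mathsf{FP/poly}$ |
| F2F | coefficient | corrector | iff $\#\mathsf P\subseteq\mathsf{FP/poly}$ |
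| fully connected | parameter | effective tensor | iff $\#\mathsf P\subseteq\mathsf{FP/poly}$ |

*Table 1. The five models of [10, Section 5.3]. Here $V$ is the size of a network that describes the microstructure, $\kappa$ is the contrast, and $\varepsilon$ is the error.*

### 1.1. Contributions

**(C1)** We characterize the maps that V2V FNMs approximate efficiently. The latent function space gives a superpolynomial advantage over fully connected networks exactly when $\#\mathsf P\not\subseteq\mathsf{FP/poly}$.

**(C2)** We show that F2V FNMs invert every ReLU parametrization of their input. Function inputs and vector inputs are therefore polynomially equivalent.

**(C3)** We prove exponential convergence of both end-to-end models for the effective tensor, with no analyticity or Sobolev assumption.

**(C4)** We prove that the same convergence for any of the other three models is equivalent to $\#\mathsf P\subseteq\mathsf{FP/poly}$. We also give an unconditional exponential separation between F2V and F2F models.

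### 1.2. Related work

Universality is known for FNOs [15], for neural operators whose only nonlocal operation is an average [17], for FNMs [10], and for the homogenization cell problem [2]. Quantitative upper bounds usually come from emulating a numerical method. Examples are spectral schemes [6, 15] and the Moulinec–Suquet iteration [23, 24]. Other bounds rest on Barron-type regularity [5]. Exponential convergence for elliptic problems has been obtained from analyticity [21]. Marwah, Lipton, and Risteski [22] instead assume, as we do, that the coefficients are given by small networks. Their size bound for the solution is algebraic in $1/\varepsilon$. Under a hypothesis of this kind, we obtain a polylogarithmic bound for the observable and identify what prevents one for the field. The lower bounds in [16, 18] concern worst-case or generic operators in large classes, whereas ours concern one fixed PDE.

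The link between integration and counting is due to Friedman [9]. Kawamura, Steinberg, and Ziegler [13] extend it to the Poisson equation. Vardi et al. [28] show that size lower bounds for ordinary networks imply circuit lower bounds. These works are the closest conceptual predecessors of (C1) and (C4), but they do not consider neural operators. To our knowledge, the exact power of the latent function space, and its dependence on the output space, have not been determined before.

Several tools are borrowed. The proof of (C2) adapts the randomized halving algorithm of Bshouty et al. [4] to real values and continuous layers. The series behind (C3) goes back to Brown [3]. Medians of shifted networks appear in [20], and the Borsuk–Ulam argument in (C4) follows [7].

### 1.3. Notation

The dimension $d\ge1$ is fixed, and the torus $\mathbb T^d$ is identified with $[0,1)^d$. Constants $c,C$, and those implied by $\lesssim$, depend only on $d$. The symbol $\mathrm{poly}(\cdot)$ denotes a polynomial bound. Logarithms are binary. We write $\sigma(t)=\max(t,0)$ and $\operatorname{clip}(t)=\sigma(t)-\sigma(t-1)$. Unless stated otherwise, a *network* is a fully connected network with activation $\sigma$.

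### 1.4. Outline

Section 2 fixes the models. Section 3 gives Contributions (C1) and (C2), and Section 4 gives (C3) and (C4). Section 5 concludes. The proofs are in Appendices A and B.

## 2. Neural mappings and counting circuits

### 2.1. A review of Fourier Neural Mappings

A Fourier layer with $K$ modes sends a vector-valued function $h$ on $\mathbb T^d$ to

$$
(\mathscr Lh)(x)=\sigma\Big(Uh(x)+\sum_{\|k\|_\infty\le K}P^{(k)}\widehat h(k)\,e^{2\pi\mathrm ik\cdot x}+b(x)\Big).\tag{2.1}
$$

The decoder layer is $\mathscr Dz=\omega(\cdot)z$, and the functional layer is $\mathscr Gh=\int_{\mathbb T^d}\omega'(x)h(x)\,dx$. We take $b$, $\omega$, and $\omega'$ to be real trigonometric polynomials with the same modes, as is done for the bias in [14]. A V2V model has the form

$$
Q\circ\mathscr G\circ\mathscr L_T\circ\cdots\circ\mathscr L_1\circ\mathscr D\circ S,
$$

where $S$ and $Q$ are affine maps or networks. An F2V model omits $\mathscr D$ and applies $S$ pointwise. A V2F model omits $\mathscr G$ and applies $Q$ pointwise. An F2F model does both.

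The *size* of an FNM or a network is its number of real parameters, zeros included, plus $\log(2+B)$, where $B$ is the largest modulus of a parameter. All our constructions have $K=1$ and $P^{(k)}=0$ for $k\ne0$.

### 2.2. Counting circuits

A *counting gate* is specified by an ordinary Boolean circuit $\mathsf C(w,b)$. On input $w$, it returns $\#\{b:\mathsf C(w,b)=1\}$ in binary. A *counting circuit* is a Boolean circuit that may also use such gates. Its size includes the sizes of the circuits $\mathsf C$.

Counting circuits of polynomial size compute the class $\mathsf{FP}^{\#\mathsf P}/\mathsf{poly}$. The inclusion $\#\mathsf P\subseteq\mathsf{FP/poly}$ says that counting gates can be removed at polynomial cost. It is widely believed to be false, since it would give small circuits for the permanent [27] and collapse the polynomial hierarchy [11].

If an ordinary circuit computes an integer $v(w,b)$, then two counting gates compute

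$$
\sum_bv(w,b)=\#\{(b,t):0\le t<v(w,b)\}-\#\{(b,t):0\le t<-v(w,b)\}.\tag{2.2}
$$

We also use Toda's theorem $\mathsf{PH}\subseteq\mathsf P^{\#\mathsf P}$ [26]. It implies that predicates of the form $\exists a\,\forall b:\mathsf C(w,a,b)=1$ are decided by counting circuits of size polynomial in that of $\mathsf C$.

## 3. Expressivity theory for end-to-end Fourier Neural Mappings

Call a sequence of maps $F_n\colon[0,1]^n\to\mathbb R$ *efficiently approximable* by a model class if models of size $\mathrm{poly}(n,m)$ achieve uniform error $2^{-m}$ for all $n$ and $m$. The first theorem identifies what the latent function space adds.

**Theorem 3.1** (exact power of vector-to-vector mappings). *A sequence $(F_n)$ is efficiently approximable by V2V FNMs if and only if there are integers $p=p(n,m)\le\mathrm{poly}(n,m)$ such that*

1. *$|F_n(z)-F_n(z')|\le2^{-m}$ whenever $\|z-z'\|_\infty\le2^{-p}$, and*
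2. *a counting circuit of size $\mathrm{poly}(n,m)$ computes $F_n$ within $2^{-m}$ on $2^{-p}\mathbb Z^n\cap[0,1]^n$.*

*The same statement holds for networks and ordinary circuits. The two classes of sequences coincide if and only if $\#\mathsf P\subseteq\mathsf{FP/poly}$.*

A V2V model can evaluate a parametrized field $G(z,\cdot)$ at many locations inside one summand. An F2V model appears weaker, because a latent point $x$ sees the input only through $u(x)$ and a few global averages. The next theorem removes this difference.

**Theorem 3.2** (inversion by function-to-vector mappings). *Let $G\colon[0,1]^n\times[0,1]^d\to\mathbb R^q$ be a network of size $V$, and let $\delta\in(0,1/2)$. There are $W\le\mathrm{poly}(V,\log\frac1\delta)$ and an F2V FNM of size at most $W$, with output $(z_1,\dots,z_R)$, that has the following property. If $u$ is measurable and $\|u-G(z,\cdot)\|_\infty\le\delta$ for some $z\in[0,1]^n$, then at least two thirds of the $z_j$ lie in $[0,1]^n$ and satisfy*

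$$
\|u-G(z_j,\cdot)\|_\infty\le W\delta.
$$

The parametrization need not be injective or stable. A list is returned because a continuous inverse may not exist, for example when $z\mapsto G(z,\cdot)$ traces a closed curve.

**Corollary 3.3** (equivalence of input spaces). *Let $G$ be as above. Let $\Psi^\dagger$ be a real functional on $\{G(z,\cdot):z\in[0,1]^n\}$ that is $2^V$-Lipschitz for $\|\cdot\|_\infty$. Suppose that a V2V model with input $z$, or an F2V model with input $G(z,\cdot)$, has size $W$ and approximates $\Psi^\dagger(G(z,\cdot))$ uniformly within $\varepsilon<1/2$. Then a model of the other type, of size $\mathrm{poly}(W,V,\log\frac1\varepsilon)$, does so within $2\varepsilon$.*

**Remark 3.4** (smooth activations). Our approximation upper bounds carry over to the smooth nonpolynomial activations of [10, Assumption 3.1]. First and second difference quotients of such an activation emulate the identity and the square on $[-2^m,2^m]$, within $2^{-m}$ and with size $O(m)$. They therefore emulate products. The iteration $t\mapsto t(3-t^2)/2$ approximates $\operatorname{sign}t$ on $2^{-m}\le|t|\le1$ within $2^{-m}$ in $O(m)$ steps. Hence each $\sigma(t)=t(1+\operatorname{sign}t)/2$ can be replaced at polynomial cost. The reductions to circuits use only that the activation is Lipschitz and computable in polynomial time.

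## 4. Parametric complexity of elliptic homogenization

We now compare the five models on the homogenization problem of [10].

### 4.1. Setup

For $\kappa\ge1$, let $\mathcal A_\kappa$ be the set of measurable symmetric matrix fields on $\mathbb T^d$ with $\kappa^{-1}I\preceq A\preceq I$. The corrector $\chi=(\chi_1,\dots,\chi_d)$ and the effective tensor $\overline A$ are defined by

$$
-\nabla\cdot A(e_i+\nabla\chi_i)=0,\qquad\int_{\mathbb T^d}\chi_i=0,\qquad\overline Ae_i=\int_{\mathbb T^d}A(e_i+\nabla\chi_i).
$$

A *generator* is any network $G\colon[0,1]^n\times[0,1]^d\to\mathbb R^{d\times d}$. A pair $(z,A)\in[0,1]^n\times\mathcal A_\kappa$ is *$\delta$-matched* if $\|A-G(z,\cdot)\|_\infty\le\delta$, with the operator norm taken pointwise. Each model receives $z$ or $A$ and predicts $\overline A$ or $\chi$, as in Table 1. Errors are measured in the Frobenius norm for $\overline A$ and in $L^2$ for $\chi$.

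**Definition 4.1** (efficiency). A model class is *efficient for homogenization* if there is a polynomial $W=W(V,\kappa,\log\frac1\varepsilon)$ with the following property. For every generator of size $V$, every $\kappa\ge1$, and every $\varepsilon\in(0,1/2)$, some model of size at most $W$ has error at most $\varepsilon$ on all $(\varepsilon/W)$-matched pairs.

The lower bounds use only the set $\mathcal M\subset\mathcal A_2$ of laminates $A(y)=a(y_1)I$ with $a\colon\mathbb T\to[1/2,1]$ being $1$-Lipschitz. For these, $\chi_1$ depends only on $y_1$, and

$$
\chi_1'=\frac{a^*}a-1,\qquad\overline A=\operatorname{diag}\Big(a^*,\int a,\dots,\int a\Big),\qquad a^*=\Big(\int\frac1a\Big)^{-1}.\tag{4.1}
$$

### 4.2. Main results

**Theorem 4.2** (end-to-end models: exponential convergence). *The V2V and F2V FNMs are efficient for homogenization.*

For function inputs, the generator need not be known in advance.

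**Corollary 4.3** (one functional for all microstructures). *For all $V$, $\kappa$, and $\varepsilon$, there are $W\le\mathrm{poly}(V,\kappa,\log\frac1\varepsilon)$ and a single F2V FNM $\Psi$ of size at most $W$ such that $|\Psi(A)-\overline A|\le\varepsilon$ for every $A\in\mathcal A_\kappa$ within uniform distance $\varepsilon/W$ of some network of size $V$.*

Thus, if networks of size $V$ approximate a set of coefficients at a rate $\exp(-V^{\alpha})$, then F2V FNMs approximate $A\mapsto\overline A$ on that set at a rate $\exp(-W^{\alpha'})$ for some $\alpha'>0$. This covers uniformly analytic fields [25]. It also covers Weierstrass-type fields and highly oscillatory textures [8].

**Theorem 4.4** (full-field models: the counting barrier). *The following are equivalent.*

1. *$\#\mathsf P\subseteq\mathsf{FP/poly}$.*
2. *V2F FNMs are efficient for homogenization.*
3. *F2F FNMs are efficient for homogenization.*
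4. *Fully connected networks are efficient for homogenization.*

*Each of the last three implies the first even if it is required only for generators whose fields lie in $\mathcal M$.*

Because this is an equivalence, the complexity assumption cannot be removed without being proved. If the inputs range over all of $\mathcal M$, however, no assumption is needed.

**Theorem 4.5** (unconditional separation). *F2V FNMs of size $\mathrm{poly}(\log\frac1\varepsilon)$ approximate $\overline A$ within $\varepsilon$ on $\mathcal M$. Every F2F FNM $\Psi$ with $W$ parameters, arbitrary weights, and any continuous activation satisfies*

$$
\sup_{A\in\mathcal M}\|\Psi(A)-\chi\|_{L^2}\ge cW^{-2}.
$$

### 4.3. Discussion

If $\#\mathsf P\not\subseteq\mathsf{FP/poly}$, the theorems give two insights about model size.

**(I1)** *The output space decides.* End-to-end FNMs are superpolynomially smaller than full-field FNMs of the same accuracy, even though the observable is an integral. The lower bounds hold a fortiori in the $H^1$ norm used in [10].

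**(I2)** *The input space does not.* The V2V and F2V models are polynomially equivalent.

The proof of Theorem 4.4 is quantitative. It turns a full-field model of size $W$ and error $2^{-O(N)}$ into a circuit of size $\mathrm{poly}(W,N)$ for a counting problem with $N$ input bits and $N$ summation bits. If some such problem needs circuits of size $2^{\Omega(N)}$, then $W\ge\varepsilon^{-\Omega(1)}$.

These conclusions do not conflict with [10], which studies sample size and trained models on moderate grids. Our results concern the number of parameters of the continuum architecture, and they give no fast algorithm. On a grid of polynomial size, a V2V FNM is itself a network of polynomial size, so by Theorem 4.4 its advantage requires superpolynomial latent resolution.

The advantage also has limits. Kawamura [12] constructs a polynomial-time computable $g$, Lipschitz in its second argument, such that evaluating the solution of $h'=g(t,h)$, $h(0)=0$, is $\mathsf{PSPACE}$-hard. By Theorem 3.1, the map $t\mapsto h(t)$ has no V2V approximants of polylogarithmic size unless $\mathsf{PSPACE}$ has counting circuits of polynomial size.

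## 5. Conclusion

The latent function space of an end-to-end FNM is worth exactly a counting oracle. Such an oracle suffices to evaluate the effective tensor of any microstructure with a short network description, whether the model receives the description or only the field. A full-field model can consult the oracle only polynomially many times per input, and so cannot consult it separately at each output location.

Three questions remain open. Theorem 3.2 assumes uniform closeness to a generator, and an $L^1$ version would extend Corollary 4.3 to discontinuous media such as Voronoi tessellations. We have not determined the optimal dependence on the contrast. Finally, it is unknown whether training finds any part of this advantage at practical resolutions.

## Appendix A. Proofs for Section 3: Expressivity theory for end-to-end Fourier Neural Mappings

Networks compute identities, maxima, minima, and medians exactly. The formulas $\sigma(a+b-1)$ and $1-a$ turn a Boolean circuit $\mathsf C$ into a network $\widetilde{\mathsf C}$ that agrees with it on bits and maps $[0,1]$-valued inputs into $[0,1]$. Products on $[-2^m,2^m]^2$ are computed within $2^{-m}$ by networks of size $\mathrm{poly}(m)$ [29]. Fourier layers can apply any network pointwise, and their zero mode turns the mean of a channel into a constant channel.

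### A.1. Passing between circuits and neural mappings

**Lemma A.1** (digits). *Let $\beta,\gamma\in(0,1/2)$.*

*(a) A network of size $\mathrm{poly}(N,\log\frac1\gamma)$, with values in $[0,1]^N$, returns the binary digits of $\lfloor a\rfloor$ whenever $a\in[0,2^N]$ and $\operatorname{dist}(a,\mathbb Z)\ge\gamma$.*

*(b) Fourier layers of size $\mathrm{poly}(N,\log\frac1\beta)$ produce $[0,1]$-valued channels that equal the first $N$ binary digits of a latent coordinate $x_i$ outside a set of measure $\beta$.*

*Proof.* (a) The leading digit is $b=\operatorname{clip}((a-2^{N-1})/\gamma)$. Subtract $2^{N-1}b$ and repeat.

(b) Almost everywhere, the $j$th digit is $1$ exactly when $\sin(2^j\pi x_i)<0$. The bias supplies $\cos2\pi x_i$ and $\sin2\pi x_i$. Repeated approximate squaring of $e^{2\pi\mathrm ix_i}$ gives channels $s_j$ within $\eta=\beta/(2N)$ of $\sin(2^j\pi x_i)$. Each squaring at most triples the existing error, so the size is polynomial. The channel $\operatorname{clip}(-s_j/\eta)$ is correct unless $|\sin(2^j\pi x_i)|<2\eta$. This happens on a set of measure at most $2\eta$. ∎

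**Lemma A.2** (executing counting circuits). *Fourier layers of size $\mathrm{poly}(N)$ execute a counting circuit of size $N$ exactly on constant channels with values in $\{0,1\}$.*

*Proof.* Consider a counting gate with $b\in\{0,1\}^r$. Apply Lemma A.1(b) with $\beta=2^{-r-2}$ to obtain digit channels $b(x)$. Then

$$
\frac12+2^r\int_{\mathbb T^d}\widetilde{\mathsf C}(w,b(x))\,dx
$$

is within $1/4$ of $\frac12+\#\{b:\mathsf C(w,b)=1\}$. Lemma A.1(a) extracts the count exactly. ∎

**Lemma A.3** (from grids to cubes). *Let $h=2^{-p}$. Suppose that $F\colon[0,1]^n\to\mathbb R$ changes by at most $\varepsilon$ between points at $\ell^\infty$ distance at most $h$, and that a counting circuit of size $N$ computes $F$ within $\varepsilon$ on $h\mathbb Z^n\cap[0,1]^n$. Then a V2V FNM of size $\mathrm{poly}(N,n,p)$ has uniform error at most $2\varepsilon$. If the circuit is ordinary, a network suffices.*

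*Proof.* For $j=0,\dots,2n$, apply Lemma A.1(a) with $\gamma=1/(4n+4)$ to the numbers $z_i/h+j/(2n+1)$. Run a copy of the circuit on the resulting digits.

For each $i$, at most one $j$ gives a number at distance less than $\gamma$ from $\mathbb Z$. So at least $n+1$ copies receive the exact digits of a grid point within $h$ of $z$. Their outputs are within $2\varepsilon$ of $F(z)$, and hence so is the median of all $2n+1$ outputs. ∎

**Lemma A.4** (from models to circuits). *Consider a model of size $W$. Each of the following maps is $2^{\mathrm{poly}(W)}$-Lipschitz on its unit cube. At arguments with $p$ binary digits, it is computed within $2^{-m}$ by a circuit of size $\mathrm{poly}(W,m,p)$ of the stated type.*

*(a) A network: an ordinary circuit.*

*(b) A V2V FNM: a counting circuit.*

*(c) The output field of a V2F or F2F FNM at one fixed input, which is a point of the unit cube or a network of size at most $W$: an ordinary circuit.*

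*Proof.* By (2.1), each layer amplifies uniform bounds, Lipschitz constants, and uniform errors by at most $2^{\mathrm{poly}(W)}$. There are at most $W$ layers. It therefore suffices to round the parameters and carry out every step with $\mathrm{poly}(W,m)$ digits. This proves (a).

For (b), proceed layer by layer. Given approximations of the Fourier coefficients already used, an ordinary circuit evaluates the current hidden state at any dyadic point. The Fourier coefficients of that state are then obtained to the required accuracy from Riemann sums of mesh $2^{-\mathrm{poly}(W,m)}$. These sums are computed by (2.2).

For (c), fixing the input fixes the at most $W$ real numbers that make up all the coefficients $\widehat h(k)$ in (2.1). Store their rounded values in the circuit. All remaining operations are pointwise. ∎

*Proof of Theorem 3.1.* Sufficiency follows from Lemma A.3 with $m+1$ in place of $m$. For necessity, apply Lemma A.4 to an approximant of error $2^{-m-2}$.

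If $\#\mathsf P\subseteq\mathsf{FP/poly}$, the two characterizations agree. Conversely, let $\mathsf C_n(w,b)$ be circuits of polynomial size and set $F_n(z)=\sum_b\widetilde{\mathsf C}_n(z,b)$. By (2.2), this sequence satisfies conditions 1 and 2. If networks approximate it efficiently, then Lemma A.4(a) and rounding at the vertices give small ordinary circuits for $\#\{b:\mathsf C_n(w,b)=1\}$. ∎

### A.2. Proof of the inversion theorem

*Proof of Theorem 3.2.* After enlarging $\delta$ by at most a factor of two, assume that it is a power of two. In this proof, "polynomial" refers to $V$ and $\log\frac1\delta$.

**Step 1: discretization.** Choose a dyadic grid $Z\subset[0,1]^n$ and a partition of $\mathbb T^d$ into dyadic cells of common volume $\mu$. A *site* $s$ is a pair consisting of a cell and a component index $i$. After repeating components if necessary, sites are strings of $\ell$ bits.

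By Lemma A.4(a), we can take $\ell$ and $\log|Z|$ polynomial and find an ordinary circuit $g$ of polynomial size with the following property. If $z_0\in Z$ is nearest to $z$, then $|G_i(z,y)-g(z_0,s)|\le\delta$ throughout the cell of $s$. Every admissible input $u$ thus has a *label* $z_0\in Z$ with

$$
|u_i(y)-g(z_0,s)|\le2\delta\quad\text{almost everywhere on the cell of each site }s.\tag{A.1}
$$

A *reading* is a number

$$
m=\max_{s\in\mathcal S}|g(z_0,s)-v(s)|,
$$

where the nonempty set $\mathcal S$ and the function $v$ are computed by ordinary circuits from bits already available.

**Step 2: learning from readings.** Suppose that readings are answered within $\tau$. Put $Z_0=Z$ and $T=\lceil3\log|Z|\rceil+1$. In round $t=0,\dots,T-1$, do the following.

1. Draw an odd number $r$ of independent samples from a law on $Z_t$ within total variation $1/12$ of uniform. Let $v(s)$ be the median of their values $g(\cdot,s)$.
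2. Bisect the set of sites $\ell$ times, always keeping the half with the larger answered reading. The resulting site $s_t$ satisfies
$$|g(z_0,s_t)-v(s_t)|\ge\max_s|g(z_0,s)-v(s)|-2\ell\tau.$$
3. Obtain $a_t$ within $\tau$ of $g(z_0,s_t)$, using a reading on $\{s_t\}$ against a large negative constant.
4. Stop if $|a_t-v(s_t)|\le\tau$. Otherwise set $Z_{t+1}=\{z\in Z_t:|g(z,s_t)-a_t|\le\tau\}$, which still contains $z_0$.

Call $v$ *balanced* if, at every site $s$, at least a quarter of $Z_t$ has $g(\cdot,s)\le v(s)$ and at least a quarter has $g(\cdot,s)\ge v(s)$. Failure of one of these conditions requires more than half of the samples to fall in a fixed set of probability at most $1/3$. By Hoeffding's inequality, $v$ is balanced with conditional probability at least $1-2^{\ell+1}e^{-r/18}$. For a polynomial $r$, all medians are therefore balanced with probability at least $0.9$.

A balanced round that does not stop removes at least a quarter of $Z_t$, namely the elements on the side of $v(s_t)$ opposite to $a_t$. Since $(3/4)^T|Z|<1$, the procedure stops. At that point

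$$
\max_s|g(z_0,s)-v(s)|\le(2\ell+2)\tau.
$$

Return any $z'\in Z$ that satisfies this inequality in place of $z_0$. By (A.1),

$$
\|u-G(z',\cdot)\|_\infty\le(4\ell+4)\tau+3\delta.\tag{A.2}
$$

Apart from the readings, this procedure is a randomized counting circuit of polynomial size. Membership in $Z_t$ is decided by an ordinary circuit from the earlier pairs $(s_{t'},a_{t'})$. To sample, count $Z_t$, choose a rank using $\lceil\log|Z|\rceil+4$ random bits, and find the element of that rank by binary search with counting gates. The point $z'$ is found bit by bit from $\exists\forall$ predicates, to which Toda's theorem applies. There are at most $T(2\ell+1)$ readings, regardless of $\tau$.

**Step 3: approximating a reading by Fourier layers.** Use Lemma A.1(b) to identify the cell of the latent point $y$ outside a set of measure $\mu/4$. Let $\psi(y)$ be the maximum of $|u_i(y)-v(s)|$ over the sites $s\in\mathcal S$ with that cell, or zero if there are none. This is computed pointwise: sites outside $\mathcal S$ are switched off by subtracting a large constant and applying $\sigma$. For a constant channel $a$, define

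$$
\Theta(a)=\operatorname{clip}\Big(\frac4\mu\int_{\mathbb T^d}\operatorname{clip}\Big(\frac{\psi(y)-a}\delta\Big)dy-1\Big).
$$

If $a\ge m+2\delta$, then (A.1) shows that the integral is at most $\mu/4$, so $\Theta(a)=0$. If $a\le m-3\delta$, the integral is at least $3\mu/4$, so $\Theta(a)=1$.

Start from $m_0=0$ and an a priori bound $\lambda_0\ge m$, and iterate

$$
m_{j+1}=m_j+\big(2\Theta(m_j)-1\big)\lambda_j/2,\qquad\lambda_{j+1}=\lambda_j/2.
$$

The inequality $|m_j-m|\le\lambda_j+3\delta$ is preserved. Indeed, if $|m_j-m|\le3\delta$, any step of length at most $\lambda_j/2$ preserves it. Otherwise the step has full length and points toward $m$. After polynomially many steps, we obtain $\widetilde m$ with $|\widetilde m-m|\le4\delta$.

**Step 4: rounding and fixing the coins.** Let $H$ be the least power of two above $100T(2\ell+1)$, and put $\tau=H\delta$. For each reading, draw a fresh $\rho$ uniformly from $\{0,\delta,\dots,(H-1)\delta\}$. Consider the ideal run of Step 2 in which the answer is $\tau\lfloor(m+\rho)/\tau\rfloor$. This answer is within $\tau$ of $m$, and the run depends only on $z_0$ and the coins.

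Call a reading *safe* if $\operatorname{dist}(m+\rho,\tau\mathbb Z)\ge5\delta$. Given the past, this fails with probability at most $10/H$. At a safe reading, Lemma A.1(a) applied to $(\widetilde m+\rho)/\tau$ with $\gamma=1/H$ returns the ideal answer exactly.

With probability at least $0.8$, all readings are safe and all medians are balanced. On this event, Lemma A.2 and induction show that the FNM reproduces the ideal run *for every $u$ with label $z_0$*. Its output then satisfies (A.2).

Run an odd number $R$ of independent copies in parallel. For a fixed label, fewer than $2R/3$ copies succeed with probability at most $e^{-8R/225}$. For some $R=O(\log|Z|)$, a union bound over $Z$ yields coins that work for all labels. Store them as biases. ∎

*Proof of Corollary 3.3.* Given the V2V model, apply Theorem 3.2 with $\delta$ so small that the good entries reproduce the input within $2^{-V}\varepsilon$. This needs only $\log\frac1\delta\le\mathrm{poly}(V,\log\frac1\varepsilon)$. Apply the V2V model to each entry and take the median.

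Conversely, Lemma A.1(b) lets a V2V model build a channel within $2^{-m}$ of $G(z,\cdot)$ in $L^1$, at cost $\mathrm{poly}(V,m)$. An F2V model of size $W$ is $2^{\mathrm{poly}(W)}$-Lipschitz on $L^1$. Apply it to that channel with $m=\mathrm{poly}(W)+\log\frac1\varepsilon$. ∎

## Appendix B. Proofs for Section 4: Parametric complexity of elliptic homogenization

### B.1. Proofs for end-to-end models

In this subsection, $\mathrm{poly}$ abbreviates $\mathrm{poly}(V,\kappa,\log\frac1\varepsilon)$.

**Lemma B.1** (homogenization as counting). *Given a generator of size $V$, a contrast $\kappa$, and $\varepsilon\in(0,1/2)$, there are maps $F(z)$ and $X(z,y)$ with the following properties. They are bounded and Lipschitz on their unit cubes, with constants $2^{\mathrm{poly}}$. Counting circuits of size $\mathrm{poly}$ compute them within $\varepsilon$ at arguments with $\mathrm{poly}$ digits. If $(z,A)$ is $\delta$-matched with $\delta\le1/(2\kappa)$, then*

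$$
|F(z)-\overline A|+\|X(z,\cdot)-\chi\|_{L^2}\lesssim\kappa^2\delta+\varepsilon.\tag{B.1}
$$

*Proof.* Fix $i$ and put $E=e_i+\nabla\chi_i$. Let $\Gamma$ be the orthogonal projection of $L^2(\mathbb T^d;\mathbb R^d)$ onto gradients. Its symbol is $\Gamma(k)=kk^\top/|k|^2$, with $\Gamma(0)=0$. The identities $\Gamma AE=0$ and $\Gamma E=E-e_i$ give

$$
E=\sum_{j\ge0}\big(\Gamma(I-A)\big)^je_i,\qquad\|E\|_{L^2}\le\kappa.
$$

We modify this series in three steps.

First, let $D_0=I-G(z,\cdot)$. For a matched pair, $\|D_0\|_\infty\le\varrho:=1-1/(2\kappa)$. Replacing $I-A$ by $D_0$ costs at most $\delta\sum_jj\varrho^{j-1}=4\kappa^2\delta$ in $L^2$. Discarding the terms with $j>J$ costs at most $2\kappa\varrho^J$. This is below $\varepsilon$ for some $J=O(\kappa\log(\kappa/\varepsilon))$.

Second, we make the coefficient periodic. Let $D=\zeta D_0$, where $\zeta(y)=\operatorname{clip}(\operatorname{dist}(y,\partial[0,1]^d)/\beta)$. The entries of $\Gamma$ are products of Riesz transforms, so $\Gamma$ is bounded on $L^4$. Telescoping and Hölder's inequality give

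$$
\|(\Gamma D_0)^je_i-(\Gamma D)^je_i\|_{L^2}\le\sum_{l<j}\|D_0-D\|_{L^4}\|(\Gamma D_0)^le_i\|_{L^4}\le C^j\beta^{1/4}.
$$

The total cost is below $\varepsilon$ for some $\beta=2^{-\mathrm{poly}}$. The field $D$ is Lipschitz on $\mathbb T^d$ with constant $\Lambda\le2^{\mathrm{poly}}$.

Third, let $\Gamma_M$ retain only the modes $\|k\|_\infty\le M$, and put $v_j=(\Gamma D)^je_i$. Since $\Gamma$ commutes with derivatives and $\|v_j\|_{L^2}\le1$, induction gives $\|\nabla(Dv_{j-1})\|_{L^2}\lesssim j\Lambda$. Also $\|(\Gamma-\Gamma_M)f\|_{L^2}\le\|\nabla f\|_{L^2}/M$. Telescoping yields

$$
\|v_j-(\Gamma_MD)^je_i\|_{L^2}\lesssim j^2\Lambda/M.
$$

The total cost is below $\varepsilon$ for some $M=2^{\mathrm{poly}}$.

For every $z$, matched or not, set $E_*=\sum_{j\le J}(\Gamma_MD)^je_i$. Define $F(z)e_i=\int G(z,\cdot)E_*$, and let $X_i(z,\cdot)$ be the mean-zero function with gradient $E_*-e_i$. The three estimates and Poincaré's inequality prove (B.1).

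It remains to compute these maps. Because $\Gamma(k)$ is even,

$$
\big((\Gamma_MD)^je_i\big)(y_0)=\sum_{k_1,\dots,k_j}\int\prod_{l=1}^j\Big[\Gamma(k_l)\cos\big(2\pi k_l\cdot(y_{l-1}-y_l)\big)D(y_l)\Big]e_i\;dy_1\cdots dy_j,
$$

where $0<\|k_l\|_\infty\le M$ and the product is ordered from left to right. For $F$, multiply by $G(z,y_0)$ and integrate over $y_0$. For $X_i$, omit the term $j=0$ and replace the first factor $\Gamma(k_1)\cos(\cdot)$ by $k_1^\top\sin(\cdot)/(2\pi|k_1|^2)$.

There are $2^{\mathrm{poly}}$ frequency tuples. Each integrand is bounded and Lipschitz in all its variables with constant $2^{\mathrm{poly}}$, and an ordinary circuit evaluates it to $\mathrm{poly}$ digits. Riemann sums of mesh $2^{-\mathrm{poly}}$ therefore achieve total error $\varepsilon$. Their summands are indexed by strings of length $\mathrm{poly}$, so (2.2) applies. ∎

We will use the following consequence of $(\log W)^k=O_k(\sqrt W)$. For every polynomial $\Pi$, there is a polynomial $W=W(V,\kappa,\log\frac1\varepsilon)$ such that

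$$
\Pi\big(V,\kappa,\log(W/\varepsilon)\big)\le W.\tag{B.2}
$$

*Proof of Theorem 4.2.* Lemmas A.3 and B.1 give a V2V model of size $\mathrm{poly}$ whose error on $\delta$-matched pairs is $\lesssim\kappa^2\delta+\varepsilon$, provided that $\delta\le1/(2\kappa)$. Rescaling $\varepsilon$ proves the V2V statement.

For F2V, apply Theorem 3.2 with $\delta=\varepsilon/W$. By (B.2), the polynomial $W$ can be chosen so that $(z_j,A)$ is $(\varepsilon/\kappa^2)$-matched for at least two thirds of the indices $j$. Apply the V2V model to each $z_j$, take entrywise medians, and rescale $\varepsilon$. ∎

*Proof of Corollary 4.3.* By padding, every network of size at most $V$ is an instance of one architecture of width and depth $O(V)$, with weights in $[-2^V,2^V]$. Regard the rescaled weights as the parameter $z$, and replace each product by its network approximation. The result is a generator of size $\mathrm{poly}(V,\log\frac1\delta)$ that reproduces all these networks within $\delta$.

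Every $A\in\mathcal A_\kappa$ within $\delta$ of one of them is then $2\delta$-matched to some $z$. Apply Theorem 4.2, with $\delta=\varepsilon/W$ chosen by (B.2). ∎

### B.2. Proof of the counting barrier

*Proof of Theorem 4.4.* **Statement 1 implies the others.** The circuits of Lemma B.1 can now be made ordinary. By Lemma A.3, networks of polynomial size approximate $F$ and $X$ uniformly. The network for $F$ proves statement 4.

Evaluate the network for $X$ at the latent position supplied by Lemma A.1(b). With polynomially many digits and an exceptional set of measure $2^{-\mathrm{poly}}$, this adds at most $\varepsilon$ to the $L^2$ error. This proves statement 2.

For statement 3, compute the list $(z_j)$ on constant channels as in the proof of Theorem 4.2. Apply the V2F construction to each entry and take pointwise medians. At each point and in each component, at least $R/2$ entries have an error no smaller in modulus than that of the median. At least $R/6$ of these entries are good. The squared error of the median is thus at most $6/R$ times the sum of the squared errors of the good entries. Integration finishes the proof.

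**Statement 2 or 3 implies statement 1.** After padding, any $\#\mathsf P$ function has the form

$$
\varphi(w)=\#\{b\in\{0,1\}^N:\mathsf C(w,b)=1\},\qquad w\in\{0,1\}^N,
$$

with $\mathsf C$ of size $\mathrm{poly}(N)$. Divide $[0,1]$ into $4^N$ equal cells, indexed lexicographically by $(w,b)$. Define

$$
\theta(t)=4^{-N}\sigma\big(\operatorname{dist}(4^Nt,\mathbb Z)-\tfrac14\big),\qquad a(t)=1-\min\big\{\theta(t),\widetilde{\mathsf C}(\operatorname{dig}(4^Nt))\big\},
$$

where $\operatorname{dig}$ is the network of Lemma A.1(a) with $\gamma=1/4$.

Composing $2N+1$ tent maps gives $2\operatorname{dist}(4^Nt,\mathbb Z)$, so $a$ is a network of size $\mathrm{poly}(N)$. The digits are exact wherever $\theta>0$. Hence $a=1-\mathsf C(w,b)\theta$ on cell $(w,b)$, and $a(y_1)I\in\mathcal M$. We regard this single field as a generator that ignores $z$.

Let $c_N$ be the integral of $(1-\theta)^{-1}-1$ over one cell. It is at least the integral of $\theta$ over that cell, which is $16^{-N-1}$. Reading $w$ as an integer, (4.1) gives

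$$
\chi_1\big((w+1)2^{-N}\big)-\chi_1\big(w2^{-N}\big)=(a^*-1)2^{-N}+a^*c_N\varphi(w).\tag{B.3}
$$

Put $h=16^{-N-3}$ and $\varepsilon=h^2$. By assumption, a model of size $\mathrm{poly}(N)$ produces a field $f$ with $\|f-\chi_1\|_{L^2}\le\varepsilon$. For $y$ uniform in a strip $\{t\le y_1\le t+h\}$, Chebyshev's inequality gives

$$
\mathbb P\big(|f(y)-\chi_1(y)|>h\big)\le\varepsilon^2/h^3\le1/10.
$$

The function $\chi_1$ is $1$-Lipschitz by (4.1). By Lemma A.4(c), an ordinary circuit computes $f(y)$ within $h$ from $\mathrm{poly}(N)$ digits of $y$. This randomized circuit therefore estimates $\chi_1(t)$ within $3h$ with probability at least $0.9$.

With probability at least $0.8$, we thus obtain the left side of (B.3) within $6h<a^*c_N/4$. Stored approximations of $a^*$ and $c_N$ then determine the integer $\varphi(w)$. A majority vote over $O(N)$ trials reduces the failure probability below $2^{-N}$. As in [1], some fixed choice of coins then works for every $w$. So $\varphi$ has circuits of polynomial size.

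**Statement 4 implies statement 1.** Repeat the construction with $2^N$ cells indexed by $b$, and feed $z\in[0,1]^N$ into the first argument of $\widetilde{\mathsf C}$. All the resulting fields lie in $\mathcal M$. At a vertex $z=w$, (4.1) gives

$$
1/\overline A_{11}=1+c_N'\varphi(w),\qquad c_N'\ge4^{-N-2}.
$$

A network of error $2^{-O(N)}$ therefore determines $\varphi(w)$, and Lemma A.4(a) converts it into a circuit. ∎

### B.3. Proof of the unconditional separation

*Proof of Theorem 4.5.* By Lemma A.3, a network of size $\mathrm{poly}(\log\frac1\varepsilon)$ approximates $t\mapsto1/t$ on $[1/4,4]$. Two uses of this network and one averaging layer implement (4.1). This proves the upper bound.

For the lower bound, let $m=2(W+1)$ and

$$
\psi(t)=\sigma\big(\tfrac18-|t-\tfrac38|\big)-\sigma\big(\tfrac18-|t-\tfrac78|\big).
$$

For $b\in[-1,1]^m$, define a laminate in $\mathcal M$ by

$$
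\frac1{a_b(t)}=\frac32+\frac1m\sum_{i=0}^{m-1}b_i\,\psi(mt-i).
$$

Then $a^*=2/3$, and (4.1) shows that the corrector $\chi_1^b$ is odd in $b$.

Let $\Omega$ be the set on which the fractional part of $my_1$ lies in $[0,\frac14]\cup[\frac12,\frac34]$. On $\Omega$, every $a_b$ equals $2/3$. In cell $i$, the corrector is constant on each of the two parts of $\Omega$, and the two constants differ by $b_i/(96m^2)$. Therefore

$$
\|\chi_1^b\|_{L^2(\Omega)}^2\ge c\,m^{-5}\sum_ib_i^2.\tag{B.4}
$$

Let $Y\subset\mathbb R^m$ be the space of values, at $m$ distinct points, of polynomials of degree at most $W$. It has dimension $W+1$, and each nonzero $\xi\in Y$ has more than $m/2$ nonzero entries. Divide $\xi$ by the $(m/2)$th largest modulus of its entries, and truncate each entry to $[-1,1]$. This defines a continuous odd map $\xi\mapsto b(\xi)$ on the unit sphere of $Y$, with $\sum_ib_i(\xi)^2\ge m/2$.

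The Fourier coefficients $\widehat h(k)$ used in all layers of $\Psi$ form a vector of at most $W$ real numbers, and this vector depends continuously on $b$. By the Borsuk–Ulam theorem, it takes the same value at $b=b(\xi)$ and at $-b$ for some $\xi$.

The two inputs agree on $\Omega$. By induction on the layers in (2.1), so do the two outputs. The targets are $\chi_1^b$ and $-\chi_1^b$, so one of the two errors is at least $\|\chi_1^b\|_{L^2(\Omega)}$. By (B.4), this is at least $cW^{-2}$. ∎
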